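# Decentralized Scheduling with QoS Constraints in Every Time Window: Achieving O(1) Deficit for Homogeneous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-player multi-armed bandits in which each of $N$ players must earn a prescribed reward rate, her Quality of Service (QoS) target, from $K\ge N$ arms. Randomly drawn matchings meet such targets in expectation, but can underserve a player for arbitrarily long stretches. We ask that the targets be met in every time window. When all players have the same arm means, we prove that every achievable target vector, even at full capacity, has a deterministic collision-free schedule whose shortfall in mean reward is at most an absolute constant, for every player and every window. The result extends to *ordered* rewards, where each player's means are a nondecreasing convex function of the previous player's. There the shortfall is $O(\log(2+V))$, where $V$ is a total variation of the mean matrix. This order is optimal, and the bound fails without the convexity assumption. Given ordered rewards, collision sensing, known player indices and a positive slack, decentralized players attain the bound in the long run, in expectation, without knowing the means or the slack and without shared randomness.

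## Introduction

In a decentralized multi-player multi-armed bandit (MP-MAB), several players repeatedly choose among the same arms, and players who collide earn nothing. Liu and Fang (2024) gave each player a QoS target. In general no single matching meets all the targets, so the players must take turns. Their algorithm learns a doubly stochastic matrix and draws a matching from it in each round. When the slack $\Delta$ is known, this gives bounded QoS regret.

That regret compares a target with a reward averaged over the random choice of matching. A user experiences the matchings that are actually played. Take two players, arms that pay exactly $0$ and $1$, and targets $1/2-\Delta$. Fair coin tosses give zero QoS regret, yet each player suffers arbitrarily long droughts, and a queue fed at her target rate has stationary mean of order $1/\Delta$. Alternation keeps the same queue below $1/2$.

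Can many players with different targets, on arms of different quality, always take turns this smoothly? If all arm means are $0$ or $1$ and common to the players, they can. This is the proportionate fairness theorem of Baruah et al. (1996), and the case of one good arm is the chairman assignment theorem (Tijdeman 1980). With general means, a player's service is a weighted sum that counting arguments do not control. General vector balancing results, such as the Steinitz lemma (Grinberg and Sevast'yanov 1980), give errors that grow with $N$.

**Contributions.** We call the largest shortfall in mean reward, over all players and all time windows, the *window deficit*.

(a) For homogeneous arms with arbitrary means in $[0,1]$, every achievable target vector has a schedule with window deficit at most $84$ (Theorem 1). To our knowledge, this is the first bound independent of $N$, $K$, $\Delta$ and the horizon. Up to the constant, it extends proportionate fairness from identical processors to processors of arbitrary speeds.

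(b) For ordered rewards with variation $V$ (Definition 1), the deficit is $O(\log(2+V))$. This is still a constant for Shannon rates with separable gains. The logarithm is necessary. Without the ordering, the deficit can be $\Omega(\log N)$ even for nearly homogeneous means (Theorem 2).

(c) For ordered rewards and unknown $\Delta>0$, we give a decentralized algorithm that uses collision sensing and known player indices. It has bounded QoS regret and strongly stabilizes the associated queues. The long-run average of each queue has expectation $O(\log(2+V)+\sigma^2/\Delta)$, where $\sigma^2$ bounds the variances of arrivals and rewards (Theorem 3).

**Other related works.** Chang, Chen, and Huang (1999) schedule the terms of a Birkhoff–von Neumann decomposition deterministically, with errors that grow with the number of terms. Liu and Reis (2025) extend the chairman theorem to a single resource whose value changes over time. For homogeneous arms and *equal* targets, a greedy rule already has constant error (Biswas and Barman 2018; see also Adams and Segal-Halevi 2026). Decentralized learning in queues was studied by Sentenac, Boursier, and Perchet (2021) and by Freund, Lykouris, and Weng (2022).

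We borrow several ideas. Lemma 2 adapts the shadow construction of Beiglböck and Juillet (2016), and is related to the preemptive schedules of Gonzalez and Sahni (1978). Lemma 3 is a local form of systematic sampling (Madow 1949). We also use two-way rounding (Knuth 1995) and the discrepancy bound of Schmidt (1972). The learning algorithm follows the epoch and signaling design of Liu and Fang (2024), with messages sent by forced collisions (Boursier and Perchet 2019).

## Our Model

There are $N$ players and $K\ge N$ arms. In round $t$, player $n$ pulls arm $a_n(t)$. A *matching* is an action profile without collisions.

**Rewards setting.** Each round has a reward matrix with entries in $[0,1]$. These matrices are i.i.d. over rounds, with means $\mu_{n,i}$. A player who is alone on her arm receives the corresponding entry, and otherwise she receives $0$. We write $S_t^n$ for her reward and $\bar S_t^n$ for its mean given the action profile.

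**Feedback setting.** Each player sees her own reward and whether she collided. She knows $N$, $K$, her index $n$ and her target $\gamma_n\in[0,1]$. The value of $N$ and distinct indices are what the initialization in Liu and Fang (2024) provides.

**Objective.** Let $\Phi$ be the set of nonnegative $N\times K$ matrices with row sums $1$ and column sums at most $1$. The slack and the QoS regret of Liu and Fang are
$$\Delta=\max_{P\in\Phi}\min_n\Big(\sum_iP_{n,i}\mu_{n,i}-\gamma_n\Big),\qquad R(T)=\sum_{t\le T}\max_n\big(\gamma_n-\mathbb E S_t^n\big)^+ .$$
The targets are *achievable* if $\Delta\ge0$. For $\eta\ge0$, define the backlog and the window deficit by
$$B_n^\eta(t)=\max_{0\le s\le t}\sum_{u=s+1}^t\big(\gamma_n+\eta-\bar S_u^n\big),\qquad W=\sup_{n,t}B_n^0(t).$$

**Definition 1.** *The matrix $\mu$ is **ordered** if players and arms can be labeled so that $\mu_{1,1}\le\dots\le\mu_{1,K}$ and $\mu_{n+1,i}=\psi_n(\mu_{n,i})$, where each $\psi_n$ is nondecreasing and convex. When all rows are nondecreasing, the **variation** of $\mu$ is*
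$$V=\sum_{i<K}\max_n\,(\mu_{n,i+1}-\mu_{n,i})\le N .$$

For arm qualities $0<h_1\le\dots\le h_K$, the following matrices are ordered, provided their entries lie in $[0,1]$.

| Model | $\mu_{n,i}$ | Bound on $V$ |
|---|---|---|
| Homogeneous arms | $\mu_i$ | $1$ |
| Player-specific gain and offset | $g_nh_i+b_n$, $g_n>0$ | $1$ |
| Shannon rate | $c\ln(1+g_nh_i)$, $c,g_n>0$ | $1$ |
| Success under Rayleigh fading | $\exp(-s_n/h_i)$, $s_n>0$ | $e^{-1}\ln(h_K/h_1)$ |

For the third model, sort the players by decreasing $g_n$, and for the fourth by increasing $s_n$. In the first three models, one player attains every maximum in the definition of $V$. In the fourth, the derivative of the mean with respect to $\ln h$ is at most $1/e$.

**The link to the queuing model.** Let $Q_n(0)=0$ and $Q_n(t)=(Q_n(t-1)+A_t^n-S_t^n)^+$. The arrivals $A_t^n\in[0,1]$ are i.i.d. over rounds with mean $\gamma_n$, and are independent of the rewards. As in Liu and Fang (2024), a player with an empty queue still pulls an arm. Let $\sigma^2$ bound the variance of every arrival and every reward entry. The system is *strongly stable* if $\sup_t\mathbb EQ_n(t)<\infty$ for all $n$.

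The next lemma separates the effect of the schedule from the effect of the noise.

**Lemma 1.** *For any policy and any $\eta\in(0,1]$, we have $Q_n(t)\le B_n^\eta(t)+Z_n^\eta(t)$, where $\mathbb E[Z_n^\eta(t)^2]\le256\eta^{-4}$ and, almost surely,*
$$\limsup_{T}\frac1T\sum_{t\le T}Z_n^\eta(t)\le\frac{\sigma^2}{\eta}+\frac12 .$$

*Proof.* The variables $\xi_t=A_t^n-\gamma_n-S_t^n+\bar S_t^n$ are martingale differences, with $|\xi_t|\le2$ and conditional variance at most $2\sigma^2$. Put $Z(t)=\max_{s\le t}\sum_{u=s+1}^t(\xi_u-\eta)$. The first claim follows from $Q_n(t)=\max_{s\le t}\sum_{u=s+1}^t(A_u^n-S_u^n)$.

Azuma's inequality gives
$$\mathbb P(Z(t)>x)\le\sum_{\ell\ge1}e^{-(x+\eta\ell)^2/(8\ell)}\le8\eta^{-2}e^{-\eta x/4},$$
which yields the moment bound. Summing $Z(t)^2\le(Z(t-1)+\xi_t-\eta)^2$ gives
$$2\eta\sum_{t\le T}Z(t-1)\le2\sum_{t\le T}Z(t-1)\xi_t+\sum_{t\le T}(\xi_t-\eta)^2 .$$
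By the strong law for martingale differences with bounded second moments, the right side is at most $(2\sigma^2+\eta^2)T+o(T)$ almost surely. ∎

## Algorithms and Main Results

We first assume that $\mu$ is known and ordered, and fix $P\in\Phi$. We rearrange $P$ so that avoiding collisions requires only local agreements along a tree. We then distribute the rounds over that tree.

We may assume $K=N$. Indeed, write $P$ as a convex combination of matchings, and in each matching replace the $j$-th best arm used by the $j$-th best arm overall. No reward decreases, and deleting the unused arms does not increase $V$.

### Design of a Nested Allocation

Identify arm $i$ with the interval $[i-1,i)$, and set $\mu_n(x)=\mu_{n,i}$ on it.

**Lemma 2.** *There is a partition of $[0,N)$ into sets $U_1,\dots,U_N$ of measure one such that $U_n=J_n\setminus(U_1\cup\dots\cup U_{n-1})$ for a half-open interval $J_n$, and*
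$$\rho_n:=\int_{U_n}\mu_n\ \ge\ \sum_iP_{n,i}\mu_{n,i}.$$

*Proof.* Start with densities $f_m=P_{m,i}$ on arm $i$. Before step $n$, the densities $f_n,\dots,f_N$ each have integral one, and they sum to one on the unallocated set $\Omega$.

Slide an interval $J$ with $|J\cap\Omega|=1$ from left to right. Since $\mu_n$ is nondecreasing and $0\le f_n\le1$, the number $\int f_n\mu_n$ lies between the first and last values of $\int_{J\cap\Omega}\mu_n$. By continuity, equality holds for some $J$. Put $U_n=J\cap\Omega$.

The later players must give up the measure $1-f_n$ on $U_n$, and they receive the measure $f_n$ off $U_n$. These two measures have the same mass and the same integral of $\mu_n$. Let $f^-$ and $f^+$ be the parts of the second measure to the left and right of $J$, normalized to mass one. Let $a^-\le a^+$ be their $\mu_n$-means.

If one part is absent or $a^-=a^+$, then $\mu_n$ takes a single value almost everywhere under both measures. So does every later $\mu_m$, and we exchange the mass proportionally.

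Otherwise, replace each unit of mass at $x\in U_n$ by the mixture of $f^-$ and $f^+$ whose $\mu_n$-mean is $\mu_n(x)$. The equalities of mass and integral show that this uses exactly the available amounts of $f^-$ and $f^+$. Each later $\mu_m$ is a convex function of $\mu_n$, so by Jensen's inequality no later player loses reward. ∎

Take $J_n$ to be the smallest half-open interval containing $U_n$, and call it the *hull* of $n$. For $m<n$, the hull $J_m$ misses $U_n$. Hence it lies either outside $J_n$ or inside one gap of $U_n$. It follows that every hull and every gap is a union of sets $U_m$, and has integer length.

**The tree of joints.** Cut the component intervals of each $U_n$ at the integers, and call the resulting intervals *pieces*. We build a rooted tree whose nodes are the players and certain *joints*.

- Consecutive pieces $[x,y)$ and $[x',y')$ of player $n$ define a joint $\varphi$ with *span* $[y,x']$, which may be a single integer. This joint is a child of $n$. Its *weight* is $\omega_\varphi=\mu_n(x')-\mu_n(x)\ge0$.
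- The root is a joint with span $[0,N]$.
- The children of a joint are the players whose hulls are maximal among the hulls inside its span. These hulls tile the span, apart from its right endpoint.

The endpoints of a span and of its children's hulls all have the same fractional part. We call it the *phase* $\alpha_\varphi\in[0,1)$ of the joint. Let $p(n)$ be the parent joint of player $n$.

The weights have two properties:

- **(W1)** The child joints of any one player have total weight at most $1$.
- **(W2)** Any set of non-root joints, none a descendant of another, has total weight at most $V$.

Property (W1) follows by telescoping. For (W2), note that $\omega_\varphi$ is the sum of $\mu_{n,i+1}-\mu_{n,i}$ over the integers $i$ in the span of $\varphi$. The spans of a player's child joints are disjoint and lie in the interior of her hull. So the joints in (W2) have disjoint spans.

Modulo one, the pieces of player $n$ are consecutive arcs that tile the circle, starting at $\alpha_{p(n)}$. Thus for each $\theta\in[0,1)$, the set $U_n$ contains exactly one point $x_n(\theta)$ of $\theta+\mathbb Z$. The reward $r_n(\theta)=\mu_n(x_n(\theta))$ has average $\rho_n$. The point $x_n(\theta)$ lies in a piece after the child joint $\varphi$ exactly when $\theta$ is on the arc from $\alpha_\varphi$ to $\alpha_{p(n)}$. Hence
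$$r_n(\theta)=\text{const}+\sum_{\varphi\text{ child of }n}\omega_\varphi\big(\mathbf 1\{\theta\ge\alpha_\varphi\}-\mathbf 1\{\theta\ge\alpha_{p(n)}\}\big).\tag{1}$$

The players need not use a common $\theta$. It is enough that neighbors agree on one bit.

**Lemma 3.** *Let $\theta_1,\dots,\theta_N\in[0,1)$. Suppose that for every joint $\varphi$, the bit $\mathbf 1\{\theta_n<\alpha_\varphi\}$ is the same for all players $n$ adjacent to $\varphi$. Then the points $x_n(\theta_n)$ lie in distinct arms.*

*Proof.* For an endpoint $x$ of a piece of player $n$, put $c(x)=\lfloor x\rfloor+\mathbf 1\{\theta_n<x-\lfloor x\rfloor\}$. This does not depend on the piece. At an integer, $c(x)=x$. At any other endpoint, the two pieces that meet belong to players adjacent to a common joint of phase $x-\lfloor x\rfloor$.

A piece $[x,y)$ of player $n$ contains $c(y)-c(x)$ points of $\theta_n+\mathbb Z$. Over the pieces in arm $i$, these counts sum to $c(i)-c(i-1)=1$. ∎

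### Algorithm for Known Means: NestQoS

NestQoS narrows down each $\theta_n$ by a sequence of binary decisions. Two players share a decision only while unresolved joints connect them.

**Cells.** A joint is *active* for an interval $I=[l,h)$ if its phase lies in $(l,h)$. A *cell* is a pair $C=(I,G)$, where $G$ is a component of the tree after all inactive joints are deleted. The cell is *terminal* if $G$ is a single player. By (1), her reward is then constant on $I$.

The cells of depth $0$ are those with $I=[0,1)$. Each nonterminal cell is cut at a point $z\in(l,h)$, specified below. Its children are all cells $([l,z),G')$ and $([z,h),G')$ with $G'\subseteq G$. The cells generated in this way that contain a given player form a binary tree of intervals.

The root joint is never active, so the node of $G$ nearest the root is a player. We call her the *owner* of the cell, and call the other players in $G$ its *guests*. A player in $G$ is a guest exactly when her parent joint is active. So the cells in which she is a guest form a chain, which starts at depth $0$ unless it is empty.

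For a guest $n$ of $C$, let $u_n(C)$ be the total weight of her inactive child joints. Since $G$ is connected, none of these joints, taken over all guests, is a descendant of another. By (W1) and (W2),
$$u_n(C)\le1,\qquad\sum_{n\text{ guest of }C}u_n(C)\le V.\tag{2}$$
Let $b_n(C)$ be the sum of $u_n$ along her chain, up to and including $C$. Each guest $n$ places mass $2^{b_n(C)/6}-1$ on the joint $p(n)$. Let $M(C)$ be the total mass.

**Cuts.** The cut depends on the depth modulo $3$. A *weighted median* of some phases is one of those phases such that the phases strictly below it, and those strictly above it, each carry at most half the weight.

- *Depth $\equiv0$.* Cut at the midpoint of $I$.
- *Depth $\equiv1$.* Cut at an $\omega$-weighted median of the phases of the owner's active child joints.
- *Depth $\equiv2$.* Take a centroid $v$ of $G$, that is, a node such that each component of $G-v$ has mass at most $M(C)/2$. If $v$ is a joint, cut at its phase. If $v$ is a player, weight each adjacent joint in $G$ by the mass of its component in $G-v$, and cut at a weighted median of their phases.

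After the third kind of cut, the joints of any child cell carry at most half of $M(C)$. To see this, note that a child avoiding $v$ lies in one component of $G-v$. If $v$ is a joint, every child avoids it. If $v$ is a player, a child containing her meets only the components attached on one side of the median.

The recursion is finite. Midpoint cuts eventually leave at most one distinct active phase in an interval, and the next cut of another kind removes it.

**Classes.** For a player $n$ in a nonterminal cell $C$, let $D_{n,C}$ be the average of $r_n$ on $[z,h)$ minus its average on $[l,z)$.

If $n$ owns a cell, she also owns every descendant cell that contains her. Let $C_0$ be a maximal cell owned by $n$, and let $w(C_0)$ be the weight of her active child joints in $C_0$. *Layer $j$* of $C_0$ consists of her nonterminal cells exactly $j\ge0$ levels below $C_0$. Put $\tau_j=2^{-\lfloor j/3\rfloor/2}$.

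By (1), $r_n$ is nondecreasing on the interval of $C_0$. The cells of a layer have disjoint intervals, and every third cut halves her active weight. Therefore, in layer $j$,
$$0\le D_{n,C}\le\tau_j^2\,w(C_0),\qquad\sum_{C}D_{n,C}\le w(C_0).\tag{3}$$

For $k\ge0$, put $d_k=\tau_j^2w(C_0)(1+\tau_j)^{-k}$. The cells of the layer with $d_{k+1}<D_{n,C}\le d_k$ form a *class*. Each cell with $D_{n,C}=0$ is a class by itself. Every nonterminal cell has exactly one owner, so it lies in exactly one class.

> **Algorithm 1: NestQoS** (input: ordered $\mu$, $P\in\Phi$, horizon $T$)
>
> 1. Build the nested allocation, the cells and the classes.
> 2. Give all $T$ rounds to every cell of depth $0$.
> 3. In order of depth, each nonterminal cell labels each of its rounds *upper* or *lower*, so that (4) below holds. It passes the upper rounds to all its children on $[z,h)$, and the lower rounds to all its children on $[l,z)$.
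> 4. In round $t$, player $n$ finds her unique terminal cell that received $t$. She takes the left endpoint $\theta_n(t)$ of its interval and pulls the arm containing $x_n(\theta_n(t))$.

To specify step 3, put $\lambda_C=(h-z)/(h-l)$ and
$$e_C(t)=\#\{\text{upper rounds of }C\text{ up to }t\}-\lambda_C\,\#\{\text{rounds of }C\text{ up to }t\}.$$
We require, for all $t\le T$, all nonterminal cells $C$ and all classes $\mathcal C$, that
$$|e_C(t)|\le1,\qquad\Big|\sum_{C\in\mathcal C}e_C(t)\Big|\le1.\tag{4}$$

Such labels exist. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Theorem 41.11). So any vector with entries in $[0,1]$ has a $0/1$ rounding that changes the sum over each set in either family by less than one. The cells of a class have equal depth, so their rounds are known when we reach them. Give each pair (cell $C$, round of $C$) the value $\lambda_C$. Use the time prefixes within each cell as one family, and the time prefixes of the whole class as the other.

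### Performance and Analysis for NestQoS

Put $\Lambda(V)=28+6\log_2(1+4V)$, and note that $\Lambda(1)<42$.

**Theorem 1.** *Let $\mu$ be ordered with variation $V$, and let $P\in\Phi$. There are rates $\rho_n\ge\sum_iP_{n,i}\mu_{n,i}$ and an infinite sequence of matchings such that*
$$\Big|\sum_{s\le t}\mu_{n,a_n(s)}-t\rho_n\Big|\le\Lambda(V)\qquad\text{for all }n\text{ and }t.$$
*Hence all achievable targets admit a schedule with $W\le2\Lambda(V)$. If $V\le1$, and in particular for homogeneous arms, then $W\le84$.*

For homogeneous arms with $K=N$, summing over the players forces $\rho_n=\sum_iP_{n,i}\mu_i$. The schedule then tracks the prescribed rates from both sides.

**Lemma 4.** *Every guest $n$ of a cell $C$ has $b_n(C)\le6\log_2(1+4V)$.*

*Proof.* For $b\ge0$ and $u\in[0,1]$, the inequality $2^{u/6}\le1+u/6$ gives
$$2^{(b+u)/6}-1\le\tfrac76\big(2^{b/6}-1\big)+\tfrac u6 .$$
The guests of a child $C'$ of $C$ are also guests of $C$. So (2) gives $M(C')\le\frac76M(C)+\frac V6$. After a cut at depth $\equiv2$, the factor $\frac76$ improves to $\frac7{12}$.

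At depth $0$ we have $M\le V/6$. If $M\le2V$ at a depth $\equiv0$, then the bounds at the next three depths are $\frac52V$, $\frac{37}{12}V$ and $\frac{283}{144}V\le2V$. Thus $M(C)\le4V$ always, and so $2^{b_n(C)/6}\le1+4V$. ∎

**Proof of Theorem 1.** Run NestQoS with horizon $T$.

*No collisions.* Consider a joint $\varphi$ with $\alpha_\varphi>0$. In each round, its neighbors follow the same cells until $\varphi$ becomes inactive. At that moment they share an interval lying on one side of $\alpha_\varphi$, so they agree on the bit in Lemma 3. If $\alpha_\varphi=0$, they agree trivially. Hence every round is a matching.

*The error identity.* In passing from $C$ to a child, the average of $r_n$ changes by $(1-\lambda_C)D_{n,C}$ in an upper round and by $-\lambda_CD_{n,C}$ in a lower round. The average starts at $\rho_n$ and ends at $\mu_{n,a_n(s)}$. Summing over rounds gives
$$\sum_{s\le t}\mu_{n,a_n(s)}-t\rho_n=\sum_{C\ni n}D_{n,C}\,e_C(t),\tag{5}$$
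where the sum is over nonterminal cells. We split it according to the role of $n$.

*Cells where $n$ is a guest.* For a child joint $\varphi$ of $n$, let $A_\varphi$ be the interval between $\alpha_\varphi$ and $\alpha_{p(n)}$. Let $q_{\varphi,C}\le1$ be the absolute difference between the averages of $\mathbf 1_{A_\varphi}$ on the two parts of $C$. By (1),
$$|D_{n,C}|\le\sum_\varphi\omega_\varphi\, q_{\varphi,C}.$$
The pairs $(\varphi,C)$ with $\varphi$ inactive contribute at most $\sum_Cu_n(C)$ in total. By Lemma 4, this is at most $6\log_2(1+4V)$.

Now fix $\varphi$. The guest cells in which it is active have intervals $I_0\supset\dots\supset I_d\supseteq A_\varphi$. For $j<d$, the cell on $I_j$ has $q_{\varphi,C}=|A_\varphi|/|I_{j+1}|$. The lengths at least halve every three levels, so these terms sum to at most $6$. The last cell adds at most $1$. By (W1) and (4), the guest cells contribute at most
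$$7+6\log_2(1+4V)$$
to the absolute value of (5).

*Cells that $n$ owns.* Fix a maximal owned cell $C_0$ and its layer $j$. In class $k$, write $D_{n,C}$ as $d_{k+1}$ plus a remainder between $0$ and $\tau_jD_{n,C}$. Apply the class bound in (4) to the first part and the cell bound to the remainder. With (3), this gives
$$\Big|\sum_{C\text{ in layer }j}D_{n,C}\,e_C(t)\Big|\le\sum_{k\ge0}d_{k+1}+\tau_jw(C_0)=2\tau_jw(C_0).$$
We have $\sum_j2\tau_j=6/(1-2^{-1/2})<21$. The maximal owned cells have disjoint intervals, so their weights $w(C_0)$ sum to at most $1$. Hence the owned cells contribute at most $21$.

The two contributions total at most $\Lambda(V)$. The rates $\rho_n$ do not depend on $T$, and there are finitely many matchings. König's lemma therefore gives an infinite schedule with the same bound. Finally, a window is the difference of two prefixes, so choosing $P$ to attain $\Delta\ge0$ gives $W\le2\Lambda(V)$. ∎

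The next theorem shows that neither the logarithm nor the ordering can be removed.

**Theorem 2.** *There are absolute constants $c,c'>0$ with the following property. For every $N\ge2$ there are two instances, with $K=N$ and $\Delta=0$, on which every sequence of action profiles has $W\ge c\ln N-c'$:*

*(a) an ordered instance with $V=(N-1)/2$;*

*(b) an instance with a common ranking of the arms and $V\le1$, whose means are within $1/(8N^2)$ of a homogeneous matrix.*

*Proof.* Number the arms $0,\dots,N-1$. Let $\pi_j$ put player $j$ on arm $0$, each player $k<j$ on arm $k$, and each player $k>j$ on arm $k-1$. Let $\gamma_k$ be the mean reward of player $k$ under a uniformly random $\pi_j$. Both instances will have positive weights $w_k$ such that

(∗) for every arm $i\ge1$, the quantity $w_k\mu_{k,i}$ is maximized exactly at $k\in\{i,i+1\}$.

By (∗), the weighted total reward is maximized exactly at the profiles $\pi_1,\dots,\pi_N$. In particular, $\Delta=0$.

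Suppose $W<\infty$, and put $E_k(t)=\sum_{s\le t}(\bar S_s^k-\gamma_k)\ge-W$. The sum $\sum_kw_kE_k(t)$ never increases. It drops by at least a fixed amount whenever the profile is not one of the $\pi_j$. So this happens only finitely often, and each $E_k$ is bounded.

Since $E_k$ never falls by more than $W$, its upper and lower limits differ by at most $W$. Hence after some time $t_0$, the profiles are $\pi_{j_1},\pi_{j_2},\dots$, and
$$|E_k(t_0+t)-E_k(t_0)|\le W+1\qquad\text{for all }k,t.\tag{6}$$

Schmidt (1972) proved that there is an absolute $c_0>0$ with the following property. For any $x_1,\dots,x_N\in[0,1)$, some $t\le N$ and $x\in[0,1]$ satisfy $|\#\{s\le t:x_s<x\}-tx|\ge c_0\ln N$.

Apply this to $x_s=(j_s-1)/N$. For the resulting $t$, put
$$F_k=\#\{s\le t:j_s>k\}-t(N-k)/N .$$
The points $0$, $1$ and $k/N$ with $k$ odd are at most $2/N$ apart, and the count is monotone in $x$. So $|F_k|\ge c_0\ln N-2$ for some odd $k<N$. It remains to compare $F$ with (6).

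(a) Let $\mu_{k,i}=\frac12\sum_{\ell=1}^i4^{-(\ell-k)^2}\in[0,1]$. The ratio of the $\ell$-th increments of rows $k+1$ and $k$ is $4^{2(\ell-k)-1}$, which increases strictly in $\ell$. So $\mu$ is ordered, and $V=(N-1)/2$.

Choose positive weights with $w_{k+1}\mu_{k+1,k}=w_k\mu_{k,k}$. The sequence $w_{k+1}\mu_{k+1,i}-w_k\mu_{k,i}$ vanishes at $i=0$ and $i=k$, and its increments have the signs of a strictly increasing sequence. It is therefore negative for $0<i<k$ and positive for $i>k$. This proves (∗).

For $k<N$, put $a_k=\mu_{k,k-1}$. Then
$$E_k(t_0+t)-E_k(t_0)=(\tfrac12+a_k)F_k-a_kF_{k-1}.$$
At a $k$ that maximizes $|F_k|$, the right side has absolute value at least $|F_k|/2$.

(b) Let $\delta=1/(8N^2)$ and
$$\mu_{k,i}=\tfrac12(i\bmod2)+2i\delta+\delta\,\mathbf 1\{i\ge1,\ k\in\{i,i+1\}\}.$$
All players rank the arms alike, and $V\le1$ once the arms are sorted. Property (∗) holds with $w_k=1$. Under $\pi_j$, an odd player $k<N$ earns $\frac12\mathbf 1\{j>k\}$ plus a number in $[0,1/(4N)]$. Since $t\le N$, the difference in (6) is within $1/4$ of $F_k/2$.

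In both cases, (6) gives $W\ge\frac{c_0}2\ln N-3$. ∎

### Adapt NestQoS to Unknown Means and Slack

Now the players know only that $\mu$ is ordered under some labeling. For epoch $k\ge1$, put
$$\epsilon_k=2^{-k},\qquad\delta_k=16^{-k}/N,\qquad L_k=\lceil\ln(2NK/\delta_k)\rceil,\qquad H_k=50N2^k .$$
Note that $H_k\ge N$ and $\epsilon_kH_k\ge\Lambda(N)$.

> **Algorithm 2: L-NestQoS** (epoch $k$)
>
> **Exploration phase.** The players rotate through the arms without collisions. Each takes $2L_k/\epsilon_k^2$ fresh samples of every arm.
>
> **Communication phase.** Using fixed-length messages sent by forced collisions, the players share their sample means, rounded to accuracy $\epsilon_k/2$. Call the resulting matrix $\tilde\mu$. They also share their targets, rounded up to multiples $\tilde\gamma_n$ of $\epsilon_k$. Player 1 privately draws a uniform shift in $\{1,\dots,H_k\}$ and announces it.
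>
> **Consensus phase.**
> 1. By a common deterministic rule, choose an ordered matrix $\hat\mu$, with entries in $[0,1]$, that is entrywise within $\epsilon_k$ of $\tilde\mu$. Its variation must exceed the infimum over such matrices by at most $1$. Choose $P\in\Phi$ with $\sum_iP_{n,i}\hat\mu_{n,i}\ge\tilde\gamma_n+6\epsilon_k$ for all $n$. If either choice is impossible, start the next epoch.
> 2. Compute NestQoS$(\hat\mu,P,H_k)$ and play it cyclically, starting at the announced shift.
> 3. Whenever the number $u$ of rounds played in this phase is a multiple of $H_k$, player $n$ raises an alarm if her total reward in the phase is below $(\gamma_n+2\epsilon_k)u-L_k/\epsilon_k$.
> 4. In the $j$-th of the next $N$ rounds, a player who raised an alarm pulls the arm scheduled for player $j$. Anyone who raised an alarm or saw a collision starts the next epoch after these $N$ rounds.

If any alarm is raised, then every player without an alarm sees a collision. So all players change epoch together.

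**Theorem 3.** *Let $\mu$ be ordered with variation $V$, and let $\Delta>0$. If all players run L-NestQoS, then $\sup_TR(T)<\infty$ and the queuing system is strongly stable. Moreover, with absolute implied constants,*
$$\mathbb E\Big[\limsup_t\max_nB_n^0(t)\Big]=O(\log(2+V)),$$
$$\mathbb E\Big[\limsup_T\frac1T\sum_{t\le T}Q_n(t)\Big]=O\Big(\log(2+V)+\frac{\sigma^2}\Delta\Big)\quad\text{for every }n.$$

*Proof.* Call epoch $k$ *accurate* if $\|\tilde\mu-\mu\|_\infty\le\epsilon_k$. Given that the epoch is reached, Hoeffding's inequality shows that it is inaccurate with probability at most $\delta_k$.

*Accurate epochs.* Here $\mu$ itself is a candidate for $\hat\mu$. So $\hat\mu$ exists, has variation at most $\min\{V+1,N\}$, and is within $2\epsilon_k$ of $\mu$.

Suppose a schedule is played. By Theorem 1, its error over one period is at most $\Lambda(N)\le\epsilon_kH_k$. So each period has true mean reward at least $(\gamma_n+3\epsilon_k)H_k$ for player $n$. A window either lies within one period or consists of a suffix, full periods and a prefix. Hence its shortfall against the rate $\gamma_n+3\epsilon_k$ is at most $3\Lambda(V+1)$.

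An alarm by player $n$ requires the sum of $\bar S^n-S^n$ over the first $u$ rounds to exceed $\epsilon_ku+L_k/\epsilon_k$, for some $u$. Hoeffding's lemma with parameter $8\epsilon_k$ and Ville's inequality bound the probability of this by $e^{-8L_k}$. So the probability of any alarm is at most $\delta_k$.

*The last epoch.* Let $k_0$ be the first $k$ with $9\epsilon_k\le\Delta$. In an accurate epoch $k\ge k_0$, the matrix attaining $\Delta$ is a valid choice of $P$. So each epoch $k\ge k_0$ that is reached ends with conditional probability at most $2\cdot16^{-k}$. Hence there is almost surely a last epoch $\kappa$. It satisfies $\mathbb E\,2^\kappa=O(1/\Delta)$, and $\mathbb P(\kappa\ge k)$ decays faster than any exponential.

*Costly rounds.* Call a schedule *safe* if its period has true mean reward at least $(\gamma_n+\epsilon_k)H_k$ for every $n$. An unsafe schedule passes a test at $u\ge2L_k/\epsilon_k^2$ with probability at most $e^{-\epsilon_k^2u/2}$. It therefore lasts $O(L_k/\epsilon_k^2+H_k)$ rounds in expectation, and the last schedule is almost surely safe.

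Call a round *regular* if a safe schedule is being played and no alarm has yet been raised in that phase. Let $Y$ be the number of other rounds. Given that epoch $k$ is reached, it contributes at most $\mathrm{poly}(N,K)\,k4^k$ to $Y$ in expectation. So $\mathbb EY<\infty$.

*QoS regret.* Condition on the epoch, the starting time of its consensus phase, and the unshifted schedule. Whether round $t$ is regular depends only on the reward totals of the earlier blocks of $H_k$ rounds. Their joint law does not depend on the shift. So the shift is still uniform given that $t$ is regular, and player $n$ then expects at least $\gamma_n$. Thus $\gamma_n-\mathbb ES_t^n\le\mathbb P(t\text{ is not regular})$, and $R(T)\le\mathbb EY$.

*Backlog and queues.* Put $\eta=\epsilon_\kappa/2$. Each round adds at most $2$ to the sums that define $B_n^\eta$. Any $H_k$ consecutive regular rounds of epoch $k$ add at most $-\epsilon_kH_k/2$. So
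$$\sup_tB_n^\eta(t)\le2Y+2\sum_{k\le\kappa}H_k,$$
and the right side has finite mean. By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathbb EZ_n^\eta(t)\le\sum_k16\cdot4^{k+1}\,\mathbb P(\kappa=k)^{1/2}<\infty$$
uniformly in $t$. This proves strong stability.

The last schedule has strictly negative drift, so for large $t$ only windows inside the last consensus phase matter. Hence $\limsup_t\max_nB_n^\eta(t)$ is at most $3\Lambda(V+1)$ if epoch $\kappa$ is accurate, and at most $2H_\kappa$ otherwise. Its expectation is at most
$$3\Lambda(V+1)+\sum_k2\delta_kH_k\le3\Lambda(V+1)+15 .$$
Since $B_n^0\le B_n^\eta$, this gives the backlog bound.

The almost sure bound in Lemma 1 holds for all dyadic $\eta$ at once, so it applies to $\eta=\epsilon_\kappa/2$. It adds at most $2\sigma^2\,\mathbb E\,2^\kappa+\frac12=O(1+\sigma^2/\Delta)$ in expectation, which gives the queue bound. ∎

**Remark 1.** The two displayed bounds in Theorem 3 describe the long run. The transient cost $\mathbb EY$ depends on $N$, $K$ and $\Delta$, and we have not optimized it. We also make no claim about the running time of fitting $\hat\mu$.

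## Conclusion

For homogeneous arms, every achievable QoS vector can be delivered in every time window, up to an absolute constant. For ordered rewards, the worst-case deficit is of order $\log(2+V)$. Given collision sensing, known indices and positive slack, decentralized players reach this upper bound in the long run, in expectation. Two questions remain open here: the best constant in Theorem 1, and whether a constant deficit is possible for homogeneous arms whose means and targets follow a known time-varying sequence.
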